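\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\leads}{\rightsquigarrow}

\title{\LARGE \bf Collision-free formation control for point agents with local
measurements: the exact graph condition for memoryless time-varying laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which fixed directed sensing graphs allow $N$ single-integrator point
agents in a plane to reach a prescribed pattern around a target without
colliding. The agents measure in their local frames and exchange no messages.
Collisions must be avoided from all distinct initial positions, and the pattern
must be reached from almost all of them. Control laws are locally Lipschitz, and
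an agent's input may be singular only where that agent meets a neighbor or the
target. For memoryless laws that may use a common clock, the problem is solvable
if and only if an explicit subgraph, the core, is unilaterally connected. The
least possible number of edges is then $2N-3$, and it is attained by a star whose
leaves never sense one another. The law that proves sufficiency is time-varying
and designed offline. We also prove a lower bound for laws with memory, including
sampled-data laws: if the pairs of agents that do not sense each other form a
connected graph, then a collision-free law reaches the pattern only from a null
set. In particular, on the directed ring of seven agents where Wang, Li, Xia, Sun
and Xie observed collision avoidance, no law in either class solves the problem.
\end{abstract}

\section{Introduction}

Robots that escort, observe or enclose a target are often asked to hold a
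geometric pattern around it, and a central question is how little sensing this
requires \cite{Oh}. Wang, Li, Xia, Sun and Xie \cite{Source} proposed a
controller that needs no common reference direction and asks only that the
sensing graph contain a directed spanning tree. They saw no collisions in
simulations on a directed ring of seven agents, stated collision avoidance as a
property of their controller, and left its proof open.

One difficulty is that two agents may collide without sensing each other.
Existing guarantees get around this in two ways. Navigation functions \cite{DK}
and barrier certificates \cite{WAE} let each agent detect whoever comes near, so
that the graph is no longer fixed. Other designs tie the controller to the
initial positions. The ring of neighbors follows the initial angular order in
\cite{WX,FSO}, the agents start near the desired formation in \cite{ZZ}, and they
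start near a planned path in \cite{RHBG}. If collisions are ignored, any tree
gives almost global convergence in local frames, provided that neighbors exchange
scalars \cite{ZWG}.

A second difficulty is that the known obstruction to collision avoidance does not
depend on the graph. The topology of the free space prevents continuous feedback
from stabilizing a goal from \emph{all} collision-free configurations \cite{KR},
as was recently shown for formations in \cite{RHBG}. This applies even to the
complete graph, and it leaves almost global convergence possible. Obstructions
caused by the information flow were found in \cite{Bel}, but they do not concern
collisions. To our knowledge, no earlier result determines which fixed graphs
allow collision avoidance together with almost global convergence.

Our goal is to answer this question in the setting of \cite{Source}. Thus the
agents are points, they do not communicate, and they may start arbitrarily close
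to one another. The starting observation is that two agents that do not sense
each other can be safe only by following the same vector field. This forces them
to discard every measurement that they do not share, which may in turn blind
further pairs. The edges that survive form the \emph{core} of the graph.

We make three contributions. First, for the memoryless, possibly time-varying
laws of Definition~\ref{def:law}, we prove that the core must be unilaterally
connected. Second, we prove that this condition is sufficient for every pattern
of distinct points. It follows that the least possible number of edges is $2N-3$.
Sufficiency is an existence result, whose law uses a common clock and an offline
design. Third, for the Lipschitz laws with memory of
Definition~\ref{def:memory}, we prove impossibility whenever the nonadjacent
pairs form a connected graph. This covers every graph in which each agent is
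adjacent to fewer than $N/2$ others. So the question left open in \cite{Source}
has a negative answer, and no redesign within these classes changes it.

Our construction borrows two ideas. One is to steer many systems with a single
common field \cite{AC,BB}. The other is to pass a value through registers that
are afterwards restored \cite{BC}, which is related to the use of Lie brackets in
directed networks \cite{MGE}.

Section~\ref{se:problem} states the problem and defines the core.
Section~\ref{se:static} treats memoryless laws, and Section~\ref{se:memory}
treats memory and sampled data. Examples follow in Section~\ref{se:examples}, and
open questions in Section~\ref{se:conclusions}.

\emph{Notation}: The plane is identified with $\mathbb{C}$, and $\iota$ is the
imaginary unit. For a set $A$ of agents, $z_A=(z_j)_{j\in A}$. A ray always
starts at the target. Null sets and absolute continuity refer to Lebesgue
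measure.

\section{Problem formulation and preliminaries}\label{se:problem}

\subsection{Problem formulation}

Let $\mathbb{G}$ be a directed graph without loops on
$\mathcal{V}=\{1,\dots,N\}$, $N\ge2$. An edge $(j,i)$ means that agent $i$ senses
agent $j$, and $\Nb_i$ is the set of such $j$. Two agents are \emph{adjacent} if
at least one senses the other. Agent $i$ obeys $\dot p_i=u_i$ and the target
obeys $\dot p_0=v_0$. As in \cite{Source}, each agent measures in its own frame
the velocity $v_0$ and the relative positions of the target and of its neighbors.
With $z_i=p_i-p_0$ and $u_i=v_0+F_i$, the dynamics are
\begin{equation}\label{eq:dyn}
 \dot z_i=F_i,\qquad i\in\mathcal{V}.
\end{equation}
The lack of a common direction means that $F_i$ commutes with rotations about the
target. Our negative results hold already for a static target, and our positive
result holds for any target motion.

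Let $Y=(\mathbb{C}\setminus\{0\})^N$, and let $X\subset Y$ consist of the
configurations with distinct points. A \emph{formation} is a point $z^*\in X$,
written $z_i^*=R_ie^{\iota d_i}$. A solution \emph{converges} if its distance to
$\Orb=\{e^{\iota\alpha}z^*:\alpha\in\mathbb{R}\}$ tends to zero.

\begin{definition}[Memoryless law]\label{def:law}
A memoryless law consists of maps $F_i:[0,\infty)\times X\to\mathbb{C}$ such that

i) $F_i(t,z)$ depends only on $t$, $z_i$ and $z_{\Nb_i}$, and
$F_i(t,e^{\iota\alpha}z)=e^{\iota\alpha}F_i(t,z)$ for all $\alpha$;

ii) $F_i$ is continuous, and locally Lipschitz in $z$, locally uniformly in $t$;

iii) $F_i$ is bounded near every $(t,y)\in[0,\infty)\times Y$ with $y_i\ne y_j$
for all $j\in\Nb_i$.
\end{definition}

Condition iii) holds for all laws with bounded speed, and it also allows
unbounded repulsion from a neighbor. The maps may differ between agents and may
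be tailored to $\mathbb{G}$ and $z^*$.

\begin{definition}[Collision-free formation problem]\label{def:problem}
A memoryless law is \emph{collision-free} if every solution that starts in $X$,
at any time, exists and stays in $X$ forever. It \emph{solves the problem} if, in
addition, the solution converges for almost every $z(0)$.
\end{definition}

\subsection{Preliminaries}

For a nonempty set $C$ of agents, let $W(C)=\bigcap_{i\in C}\Nb_i$ be the set of
agents sensed by all of $C$. It is disjoint from $C$.

\begin{definition}[Groups and core]\label{def:core}
Start from the partition of $\mathcal{V}$ into singletons. As long as two parts
$C\ne D$ violate
\begin{equation}\label{eq:watch}
 C\subseteq W(D)\quad\text{or}\quad D\subseteq W(C),
\end{equation}
merge them. The final parts are the \emph{groups}. Let $C_i$ be the group of $i$
and $W_i=W(C_i)$. The \emph{core} $\mathbb{H}$ is the subgraph of $\mathbb{G}$
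with the edges $(j,i)$, $j\in W_i$.
\end{definition}

A directed graph is \emph{unilaterally connected}, or \emph{unilateral}, if any
two nodes are joined by a directed path in at least one direction. From now on, a
cycle means a directed cycle of $\mathbb{H}$.

\begin{lemma}\label{le:core}
The groups do not depend on the order of the merges. The core is unilateral if
and only if each group has at most one member that lies on no cycle.
\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be any partition whose parts satisfy (\ref{eq:watch}) pairwise.
Nonempty subsets of two different parts of $\mathcal{P}$ also satisfy
(\ref{eq:watch}), so they are never merged. Hence every outcome of the procedure
refines every such $\mathcal{P}$, and the outcome is unique.

Agents of different groups are joined by an edge of $\mathbb{H}$, by
(\ref{eq:watch}). Agents $i\ne j$ of one group have the same in-neighbors in
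$\mathbb{H}$. Redirecting the last edge therefore shows that there is a path from
$i$ to $j$ if and only if $i$ lies on a cycle.
\end{proof}

\section{Memoryless control laws in local frame}\label{se:static}

We first show that a collision-free law can use only the core. We then design a
law on any unilateral core and analyze its convergence.

\subsection{Closed-loop dynamics of a collision-free law}

\begin{lemma}\label{le:common}
For every collision-free memoryless law and every group $C$, there is a single
function $f_C$ such that
\begin{equation}\label{eq:common}
 F_i(t,z)=f_C(t,z_i,z_{W(C)}),\qquad i\in C,\ z\in X.
\end{equation}
\end{lemma}

\begin{proof}
We show that (\ref{eq:common}) holds for every part that arises in
Definition~\ref{def:core}. It holds for singletons. Whenever it holds, $f_C$ is
defined on all tuples of distinct nonzero points, and it inherits condition ii).

Suppose that $C$ and $D$ satisfy (\ref{eq:common}) and are merged. Choose
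$i\in C\setminus W(D)$ and $j\in D\setminus W(C)$. Fix $t_0$ and a configuration
$y\in Y$ whose only coincidence is $y_i=y_j=\zeta$. Neither $i$ nor $j$ belongs
to $W(C)\cup W(D)$. Hence $F_i$ and $F_j$ extend continuously to $(t_0,y)$, where
their difference is
\[
 v=f_C(t_0,\zeta,y_{W(C)})-f_D(t_0,\zeta,y_{W(D)}).
\]
The other inputs are bounded near $(t_0,y)$ by iii).

Assume $v\ne0$. For small $\tau>0$, start at time $t_0$ from the loop of
configurations in $X$ given by
\[
 z_i=\zeta+\tfrac12\tau|v|e^{\iota\phi},\quad z_l=y_l\ (l\ne i),
 \quad 0\le\phi\le2\pi.
\]
Until time $t_0+\tau$ these solutions stay within $O(\tau)$ of $y$, so
$|\dot z_i-\dot z_j-v|<|v|/2$. At time $t_0+\tau$, the loop traced by $z_i-z_j$
therefore lies in the open disk with center $\tau v$ and radius $\tau|v|$. Its
winding number about $0$ has changed from one to zero. This is impossible,
because $z_i-z_j$ is continuous in $(t,\phi)$ and never vanishes. Thus $v=0$ for
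all such $t_0$ and $y$.

Now fix $t_0$ and $\zeta$, and take two values of $y_{W(C)}$ that agree on
$W(C)\cap W(D)$. Choose positions for $W(D)\setminus W(C)$ that avoid both. Since
$v=0$, the two values of $f_C$ equal the same value of $f_D$. So $f_C$ depends
only on $t_0$, $\zeta$ and the positions in $W(C)\cap W(D)=W(C\cup D)$. The same
holds for $f_D$, and the two functions coincide.
\end{proof}

\begin{lemma}\label{le:necessary}
Suppose that the core is not unilateral, and draw the initial positions
independently from one rotation-invariant density. Then every collision-free
memoryless law fails to converge with probability at least $1/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:core}, some group $C$ has two members $i,j$ on no cycle. Let $B$
be the set of agents from which a path of positive length in $\mathbb{H}$ leads
into $C$. Then $i,j\notin B$ and $W(C)\subseteq B$. By Lemma~\ref{le:common}, the
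agents in $B$ form a closed subsystem, which drives $i$ and $j$ through the same
equation.

If there is some $w\in B$, exchange $z_i(0)$ and $z_j(0)$. This exchanges
$z_i(t)$ and $z_j(t)$ and leaves $z_w(t)$ unchanged. If both solutions converged,
then $z_i/z_w$ would tend both to $z_i^*/z_w^*$ and to $z_j^*/z_w^*$, which are
different.

If $B$ is empty, replace $z_i(0)$ by $-z_i(0)$. This changes the sign of
$z_i(t)/z_j(t)$, so again at most one of the two solutions converges. In each
case a measure-preserving involution maps the convergent initial states into
their complement.
\end{proof}

\subsection{Controller design}

In Lemmas~\ref{le:filter}--\ref{le:capture} the core is assumed to be unilateral.
Write $z_i=e^{s_i+\iota\theta_i}$, and regard $q_i=(s_i,\theta_i)$ as a point of
the flat cylinder. A law commutes with rotations if the velocities $\dot q_i$ are
invariant under a common shift of all angles. Put $s_i^*=\ln R_i$,
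$S=\{s_1^*,\dots,s_N^*\}$ and
\[
 V(z)=\max_i|s_i-s_i^*|+\max_{i,j}|\theta_i-\theta_j-d_i+d_j|,
\]
with angles reduced to $[-\pi,\pi]$. Near $\Orb$, the error $V$ is comparable to
the distance from $\Orb$.

A \emph{group field} is a vector field on $Y$ that vanishes on $\Orb$ and has the
form
\begin{equation}\label{eq:groupfield}
 \dot q_i=f_C(q_i,q_{W(C)}),\qquad i\in C,
\end{equation}
for each group $C$. Here $f_C$ is smooth, shift-invariant, and bounded together
with its first derivatives. Groups that we do not mention when defining a field
stay at rest. A \emph{maneuver} is a finite succession of flows of group fields.
It is a diffeomorphism of $Y$ and takes no notice of collisions.

The controller will run an infinite succession of maneuvers, with a short-range
repulsion added. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$
on $[1,\infty)$. For $0<\varepsilon<1$, replace (\ref{eq:groupfield}) by
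\begin{equation}\label{eq:filter}
 \dot q_i=f_C+\sum_{j\in W_i}
 \chi\Big(\frac{|q_i-q_j|}{\varepsilon}\Big)\frac{q_i-q_j}{|q_i-q_j|^2}.
\end{equation}

\begin{lemma}\label{le:filter}
Every solution of (\ref{eq:filter}) that starts in $X$ exists and stays in $X$
for all $t\ge0$.
\end{lemma}

\begin{proof}
Consider a solution in $X$ on a finite interval $[0,T)$. It suffices to bound all
distances away from zero. The velocities are then bounded, and the solution
extends beyond $T$.

Let $\delta_A(t)$ be the diameter of $\{q_i:i\in A\}$. Suppose that
$\inf\delta_A=0$ for some $A$ with $|A|\ge2$, and take $A$ maximal. There is
$c\in(0,\varepsilon/2)$ such that $\delta_{A\cup\{k\}}\ge3c$ on $[0,T)$ for all
$k\notin A$. Whenever $\delta_A<c$, the agents of $A$ lie in a Euclidean chart,
and every other agent is at distance at least $2c$ from each of them. At such
times, the group field plus the repulsion from agents outside $A$ is bounded by a
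constant $M$. For two members of $A$ in one group, these terms are the values at
their positions of one function, which we may take to be $M$-Lipschitz on the
segment between them.

Let $i,j\in A$ attain the diameter. For every $k\in A$ we have
$\langle q_i-q_k,q_i-q_j\rangle\ge0$, and likewise with $i$ and $j$ exchanged. So
no repulsion within $A$ decreases $|q_i-q_j|$. If $i$ and $j$ share a group, the
derivative of this distance is thus at least $-M\delta_A$. Otherwise one of them
is repelled by the other, by (\ref{eq:watch}), and the derivative is at least
$1/\delta_A-2M$. Hence the locally Lipschitz function $\delta_A$ satisfies
$\dot\delta_A\ge-M\delta_A$ at almost all times at which
$\delta_A<\min\{c,1/(2M)\}$. This contradicts $\inf\delta_A=0$.
\end{proof}

\begin{lemma}\label{le:local}
There are a group field and constants $\delta_0\in(0,1]$, $\Lambda\ge1$, $a>0$
such that $\{V\le\Lambda\delta_0\}\subset X$ and
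\[
 V(z(t))\le\Lambda e^{-at}V(z(0))
\]
whenever $z(0)$ lies in $U=\{V<\delta_0\}$.
\end{lemma}

\begin{proof}
Reachability in $\mathbb{H}$ is a total preorder, so $\mathbb{H}$ has a directed
spanning tree. Let $i'\in W_i$ be the parent of $i$, and set
\[
 g_i=-\big(\tanh(s-s_i^*),\ \sin(\theta-\theta_{i'}-d_i+d_{i'})\big),
\]
where $(s,\theta)$ is the agent's own position and the second entry is zero for
the root. For a group $C=\{i\}$, take $f_C=g_i$. A larger group has some
$w\in W(C)$ by Lemma~\ref{le:core}. For it, take
$f_C=\sum_{i\in C}b_i(s,\theta-\theta_w)g_i$, where the $b_i$ are bump functions
with disjoint supports and $b_i=1$ near $(s_i^*,d_i-d_w)$. Near $\Orb$, agent $i$
follows $g_i$. In the radial errors and the angular errors along the tree, the
linearization is triangular with diagonal entries $-1$. The claim follows for
small $\delta_0$.
\end{proof}

\subsection{Analysis of convergence}

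We must bring solutions into $U$ without losing those that are already near
$\Orb$. For $K\ge1$, call a maneuver \emph{$K$-tame} if $V(z(t))\le KV(z(0))$
throughout the maneuver whenever $V(z(0))\le1/K$. Every maneuver is $K$-tame for
some $K$, since its flows are smooth and fix $\Orb$. A $K$-tame maneuver followed
by a $K'$-tame one is $KK'$-tame.

For Borel sets $B,B'\subseteq Y$, write $B\leads B'$ if there are $\kappa>0$ and
$K$ with the following property. For every absolutely continuous probability
measure $\nu$ on $B$, some $K$-tame maneuver carries a set of $\nu$-measure at
least $\kappa$ into $B'$. The constants must not depend on $\nu$. This relation
is transitive, and it is preserved by finite unions on the left.

\begin{lemma}\label{le:capture}
$Y\leads U$.
\end{lemma}

\begin{proof}
Call $x\in Y$ \emph{good} if it has a neighborhood $B$ with $B\leads U$. The good
points form an open set that contains $U$. A point that some maneuver carries to
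a good point is good. A compact set $Q$ of good points satisfies $Q\leads U$, by
taking a finite cover.

Choose $\bar s$ with $S\subset(-\bar s,\bar s)$. Let all agents follow one radial
field that vanishes for $|s|\le\bar s$ and points toward this band elsewhere. Its
flow is the identity near $\Orb$, so it is tame uniformly in its duration. Hence
$Y\leads\{\max_i|s_i|\le\bar s+1\}$. This set is compact, so it remains to prove
that every $x\in Y$ is good.

Call agent $i$ \emph{free} if $s_i\notin S$. We use downward induction on the
number of free agents, and thus assume that all points with more free agents than
$x$ are good. Let $A$ be the set of agents that are not free at $x$. Say that
$i\in A$ has the \emph{role} $k\in C_i$ if, for some $\alpha$,
\begin{equation}\label{eq:role}
 (x_i,x_{W_i})=e^{\iota\alpha}(z_k^*,z^*_{W_i}).
\end{equation}

\emph{Case 1: some $i\in A$ has no role.} There is a shift-invariant bump
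function that equals one near $(x_i,x_{W_i})$ and vanishes at $(z_k^*,z^*_{W_i})$
for all $k\in C_i$. Use it as the radial velocity of the group $C_i$. After a
short time $i$ is free, and the free agents are still free. So $x$ is good.

Suppose from now on that every $i\in A$ has a role. If $W_i$ is nonempty, any of
its members determines the angle $\alpha$ in (\ref{eq:role}), and otherwise
$C_i=\{i\}$. So the role $\sigma(i)$ is unique, and the angle $\alpha_C$ depends
only on the group. Moreover, (\ref{eq:role}) gives $W_i\subseteq A$. Hence $A$
contains every agent from which a path of $\mathbb{H}$ leads into $A$.

We claim that either all $\alpha_C$ are equal and $\sigma$ is the identity, or
some $i\in A$ has a role $\sigma(i)\ne i$ that lies on a cycle. Suppose first
that $\alpha_C\ne\alpha_D$ for two groups that meet $A$, say with
$C\subseteq W(D)$. Then $C\subseteq A$, and
\[
 e^{\iota\alpha_D}z_i^*=x_i=e^{\iota\alpha_C}z^*_{\sigma(i)},\qquad i\in C.
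\]
So $\sigma$ permutes $C$ without fixed points. In particular $|C|\ge2$, and some
$\sigma(i)$ lies on a cycle by Lemma~\ref{le:core}. Suppose next that all the
angles equal $\alpha$ and that $\sigma(i)\ne i$. If $i$ were on a cycle, its
successor would be in $A$, and (\ref{eq:role}) for that successor would give
$x_i=e^{\iota\alpha}z_i^*$, that is, $\sigma(i)=i$. So $i$ is on no cycle, and
$\sigma(i)$ is on one by Lemma~\ref{le:core}. This proves the claim and leaves
two cases.

\emph{Case 2: $x_i=e^{\iota\alpha}z_i^*$ for all $i\in A$, with one $\alpha$.}
This includes the base of the induction, $A=\emptyset$. Obtain $x'\in X$ from $x$
by giving the free agents distinct angles. We first steer $x'$ into $U$.

An agent $r$ with $W_r=\emptyset$, if there is one, is unique, is alone in its
group, and has a path to every agent. So it is free only if $A=\emptyset$. In
that event we choose $\alpha=\theta_r-d_r$ and bring $r$ close to
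$e^{\iota\alpha}z_r^*$ with $\dot s_r=-\tanh(s_r-s_r^*)$.

Take the remaining free agents $i$ in turn, and choose $w\in W_i$. Consider
fields for $C_i$ that depend only on $(s,\theta-\theta_w)$. Let them have compact
support that avoids the current positions of the other members of $C_i$ and the
points $(s_k^*,d_k-d_w)$, $k\in C_i$. These are group fields, and they move only
agent $i$, which is at none of the excluded points. A cylinder with finitely many
points removed is connected. So these fields can carry $i$ to an unoccupied point
arbitrarily close to $e^{\iota\alpha}z_i^*$. In this way we reach $U$, and $x'$
is good.

Choose a neighborhood $B'$ of $x'$ that consists of good points and is a product
of $2N$ short closed intervals. Let $B$ be the neighborhood of $x$ obtained from
$B'$ by allowing arbitrary angles for the free agents. Choose a smooth compactly
supported $\psi$ that vanishes near $S$ and on the radial intervals of the agents
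in $A$, with $\psi(s)=s$ on the radial intervals of the free agents. Let every
agent follow $\dot\theta_i=\psi(s_i)$, $\dot s_i=0$, for a time $\tau$. This
maneuver is tame uniformly in $\tau$. For an absolutely continuous $\nu$ on $B$
and a nonzero integer vector $(n_i)_{i\notin A}$, the Riemann--Lebesgue lemma
gives
\[
 \int\exp\Big(\iota\sum_{i\notin A}n_i(\theta_i+\tau s_i)\Big)d\nu\to0
 \quad\text{as }\tau\to\infty.
\]
So the free angles become jointly uniform, while no other coordinate changes. The
mass carried into $B'$ tends to a positive number that does not depend on $\nu$.
Thus $B\leads B'\leads U$, and $x$ is good.

\emph{Case 3: some $i\in A$ has a role $k\ne i$ that lies on a cycle.} Agent $i$
follows the same law as agent $k$ does in the formation. We make this role
unstable, and we hold the true agent $k$ in it by feedback around the cycle.

Let $k=v_0\to v_1\to\dots\to v_m\to v_{m+1}=k$ be a shortest cycle through $k$,
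and put $w=v_m$. The agents $v_0,\dots,v_m$ are in different groups. Indeed, if
$v_l$ and $v_{l'}$ shared a group with $1\le l<l'\le m+1$, the edge
$(v_{l-1},v_{l'})$ would give a shorter cycle or a loop. Since $w\in W_i$, all
these agents belong to $A$.

Choose $\eta>0$ so small that the points of $S$ are more than $8\eta$ apart and
the free agents of $x$ are more than $4\eta$ from $S$. Fix the following smooth
functions.
\begin{itemize}
\item $e(s)=s-s^*$ and $\beta(s)=1$ when $|s-s^*|\le3\eta$ for some $s^*\in S$.
Both vanish at distance at least $4\eta$ from $S$. We call $e_j=e(s_j)$ the
offset of agent $j$.
\item $b=b(s,\theta-\theta_w)$ equals one when $|s-s_k^*|\le3\eta$ and the angle
is near $d_k-d_w$. It vanishes when $|s-s_k^*|\ge4\eta$, and also near
$(s_j^*,d_j-d_w)$ for $j\in C_k\setminus\{k\}$.
\item $g$ is odd, equals $e\ln2$ for $e\in[0,\eta]$, is positive on $(0,2\eta)$,
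and is negative on $(2\eta,3\eta]$.
\end{itemize}
We use four kinds of radial group fields, each for unit time:
\[
\begin{array}{lll}
 \text{expansion:}&\dot s=b\,g(e(s))&\text{on }C_k,\\
 \text{halving:}&\dot s=-e(s)\ln2&\text{on }C_w,\\
 T_l(c),\ 1\le l\le m:&\dot s=c\,\beta(s)\,e_{v_{l-1}}&\text{on }C_{v_l},\\
 \text{feedback:}&\dot s=-b\,e_w&\text{on }C_k.
\end{array}
\]
They change no angle and move no agent that is at least $4\eta$ from $S$. Let
$P_1(c)=T_1(c)$, and let $P_l(c)$ be the succession
\[
 T_l(-1),\quad P_{l-1}(c),\quad T_l(1),\quad P_{l-1}(-c).
\]
By induction, as long as the offsets stay in the linear range, $P_l(c)$ adds
$ce_k$ to the offsets in $C_{v_l}\cap A$ and restores all the others. A
\emph{round} consists of expansion, halving, $P_m(1)$ and feedback, in this
order.

Start near $x$. Call the agents $j\ne k$ with role $k$ \emph{impostors}. No field
above uses the position of an impostor to move another agent. The other members
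of $A$ obey linear equations while their offsets are small. A round maps
$(e_k,e_w)$ to
\[
\begin{array}{ll}
 (-e_w/2,\ 2e_k+e_w/2)&\text{if }\sigma(k)=k,\\
 (e_k,\ e_k+e_w/2)&\text{if }\sigma(k)\ne k.
\end{array}
\]
The first matrix has determinant $1$ and trace $1/2$, and the second has
eigenvalues $1$ and $1/2$. So both have bounded powers. A round also halves
$e_j-e_w$ for $j\in C_w\cap A$, and it restores the offsets of the remaining
non-impostors. Hence, through any number of rounds, the offsets of the
non-impostors stay below a fixed multiple of their initial maximum. In particular
they do stay small. The same calculation applies near $\Orb$, where every agent
has its own role. So repeated rounds are $K$-tame, with $K$ independent of their
number.

Now consider the impostor $i$. Let $h$ be the time-one map of $\dot e=g(e)$, and
let $J=\{e:\eta/2\le|e|\le3\eta\}$. Then $h$ maps $J$ into its interior, and
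$h(e)=2e$ for $|e|\le\eta/2$. Round $n$ acts by
\[
 e_i\mapsto h(e_i)-y_n,
\]
where $y_n$ is the value of $e_w$ after that round. The numbers $y_n$ do not
depend on $s_i(0)$. On a small compact neighborhood $B$ of $x$, they are so small
that $|e_i|\le3\eta$ at all times and each round maps $J$ into $J$.

Fix all initial coordinates except $s_i(0)$. At most one value of $s_i(0)$ keeps
$|e_i|<\eta/2$ after every round, because the difference between two such
sequences would double each time. By Fubini's theorem, almost every point of $B$
has $e_i\in J$ from some round on. So, for any absolutely continuous $\nu$ on
$B$, enough rounds put at least half of the mass into the following fixed compact
set: $s_i-s_k^*\in J$, the agents of $A$ are within $4\eta$ of $S$, and the
agents outside $A$ are at positions allowed by $B$. Every point of this set has
more free agents than $x$ and is therefore good. Hence $B\leads U$.
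\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\mathbb{G}$ be any sensing graph and $z^*\in X$ any formation. Some
memoryless, possibly time-varying law in the sense of Definition~\ref{def:law}
solves the collision-free formation problem if and only if the core of
$\mathbb{G}$ is unilateral. In that case the law can be chosen so that the
formation rotates at any prescribed rate, and so that every solution with small
$V(z(0))$ converges with $V(z(t))$ at most a fixed multiple of $V(z(0))$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{le:necessary}. For sufficiency, take $\kappa$ and $K$
from Lemma~\ref{le:capture}. Put $U'=\{V<\delta_0/K\}$, and choose $T>0$ with
$\Lambda e^{-aT}\le1/(2K)$. A \emph{stage} is a $K$-tame maneuver followed by the
field of Lemma~\ref{le:local} for time $T$. All its fields are modified as in
(\ref{eq:filter}), with $\varepsilon$ so small that the repulsion vanishes on the
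compact set $\{V\le\Lambda\delta_0\}$. If a solution starts a stage in $U'$, then
$V$ grows by at most the factor $\Lambda K$ during the stage and is at least
halved at its end. So this solution converges, whatever the later stages are.

Fix a probability measure with positive density on $X$. We choose the stages one
after another. By Lemma~\ref{le:filter}, the first $n$ stages map $X$
diffeomorphically onto an open subset of $X$. Hence the part $\nu_n$ of the image
measure that lies outside $U'$ is absolutely continuous. By
Lemma~\ref{le:capture}, we can choose the next maneuver so that, without
repulsion, the next stage carries at least the fraction $\kappa$ of $\nu_n$ into
$U'$.

The set $Y\setminus X$ is a finite union of manifolds of dimension $2N-2$. The
points that meet it during this unmodified stage therefore lie in finitely many
smooth images of manifolds of dimension $2N-1$, and they form a null set. All
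other points keep a positive distance between the agents, so they are unaffected
by the repulsion once $\varepsilon$ is small enough. For small $\varepsilon$, the
modified stage thus carries at least the fraction $\kappa/2$ of $\nu_n$ into
$U'$. The mass of $\nu_n$ is then at most $(1-\kappa/2)^n$, and almost every
solution converges.

Each stage lasts at least $T$, so the switching times do not accumulate. Multiply
each field by a smooth nonnegative function of $t$ that has mean one over its
interval and vanishes near the endpoints. This only reparametrizes time. The
resulting law satisfies Definition~\ref{def:law}, and it is collision-free by
Lemma~\ref{le:filter}. Finally, adding a constant $\omega$ to every
$\dot\theta_i$ rotates all solutions rigidly at the rate $\omega$.
\end{proof}

\begin{corollary}\label{co:edges}
The least number of edges of a graph on which a law of Definition~\ref{def:law}
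solves the problem is $2N-3$.
\end{corollary}

\begin{proof}
Let agents $2,\dots,N$ sense agent $1$, and let agent $1$ sense $2,\dots,N-1$.
This star has $2N-3$ edges, its groups are $\{1\}$ and $\{2,\dots,N\}$, and it is
its own unilateral core.

Conversely, a unilateral core has at least two groups, since
$W(\mathcal{V})=\emptyset$. With three or more groups, at least
$\binom N2-\binom{N-2}2=2N-3$ pairs are adjacent. With two groups, say
$C\subseteq W(D)$, there are $|C||D|$ edges from $C$ to $D$. At least $|D|-1$
members of $D$ lie on cycles and hence belong to $W(C)$. So the number of edges
is at least
\[
 |C|(2|D|-1)=2N-3+(|C|-1)(2|D|-3).
\]
This suffices unless $|D|=1$ and $|C|\ge2$. In that case a member of $C$ lies on
a cycle, so $W(C)=D$ and there are $2N-2$ edges.
\end{proof}

\section{Control laws with memory or sampled data}\label{se:memory}

The controllers of \cite{Source} have some memory, since they track angular
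distances continuously in time and, in the sampled-data version, hold past
measurements. We now allow each agent to use its whole past.

\subsection{Class of control laws}

Let $M_i$ be the set of tuples $(z_i,z_{\Nb_i})$ of nonzero points with
$z_i\ne z_j$ for all $j\in\Nb_i$, with the maximum norm. A \emph{history} of
agent $i$ is a continuous path $y:[0,T]\to M_i$ that starts with no neighbor on
the ray of agent $i$.

\begin{definition}[Law with memory]\label{def:memory}
A law with memory has the form $\dot z_i(t)=F_i(t,y)$, where $y$ is the history
of agent $i$. The value $F_i(t,y)$ depends only on $y|_{[0,t]}$, is measurable in
$t$, and commutes with constant rotations of $y$. Moreover, every history on
$[0,T]$ has a neighborhood in the uniform norm and a constant $L$ such that
\begin{gather}
 |F_i(t,y)|\le L,\nonumber\\
 |F_i(t,y)-F_i(t,y')|\le L\max_{[0,t]}|y-y'|\label{eq:lip}
\end{gather}
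for all $t\le T$ and all $y,y'$ in that neighborhood.
\end{definition}

This class contains both controllers of \cite{Source}, for any sampling period.
It also allows delays, integrators, and laws that remember the initial
measurements.

Call $x\in Y$ \emph{regular} if adjacent agents lie on different rays.
Nonadjacent agents may coincide. By the usual contraction argument, a regular $x$
gives a unique maximal solution $z(t;x)$ from time $0$. On compact intervals this
solution depends continuously on $x$. It continues beyond any finite time at
which the data of each agent $i$ have a limit in $M_i$.

\subsection{Obstruction to convergence}

The \emph{blind graph} of $\mathbb{G}$ is the undirected graph on $\mathcal{V}$
whose edges are the nonadjacent pairs.

\begin{theorem}\label{th:memory}
Suppose that the blind graph is connected. Consider a law in the sense of
Definition~\ref{def:memory} under which the solution from every regular $x\in X$
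exists and stays in $X$ for all $t\ge0$. Then there are maps $\varphi_t$ of
$\mathbb{C}\setminus\{0\}$ to itself such that
\begin{equation}\label{eq:blind}
 z_i(t;x)=\varphi_t(x_i),\qquad i\in\mathcal{V},\ t\ge0,
\end{equation}
whenever $x_1,\dots,x_N$ lie on different rays. Consequently, for every
formation, the convergent initial states form a null set.
\end{theorem}

\begin{proof}
Let $P$ be a finite set of at least $3N$ nonzero points on different rays. Let
$\Omega$ be the set of regular configurations in $P^N$. As long as all solutions
from $\Omega$ exist, define
\begin{align*}
 \Delta(t)&=\max\{|z_i(t;x)-z_j(t;x')|:x_i=x'_j\},\\
 E(t)&=\max\{|z_i(t;x)-z_i(t;x')|:\\
 &\hspace{6em}x=x'\text{ on }\{i\}\cup\Nb_i\},
\end{align*}
where $x,x'$ range over $\Omega$ and $i,j$ over $\mathcal{V}$.

First, agents that start together stay together. Let $x\in\Omega$ have $x_i=x_j$
with $i\ne j$. Perturb the agents other than $i$ to distinct points, and let $i$
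run around a tiny circle about $j$. This gives a loop of regular configurations
in $X$, arbitrarily close to $x$, along which $z_i-z_j$ winds once about zero.
Since these solutions never collide, the winding number is still one at time $t$.
By continuous dependence, this forces $z_i(t;x)=z_j(t;x)$.

Next, we show that $\Delta\le cE$ for a constant $c$. Fix $\zeta\in P$, and
consider the pairs $(i,x)$ with $x\in\Omega$ and $x_i=\zeta$. Allow two kinds of
steps between such pairs. One may alter $x$ outside $\{i\}\cup\Nb_i$, which
changes $z_i(t;x)$ by at most $E(t)$. One may also replace $i$ by an agent $j$
with $x_j=\zeta$, which changes nothing, as we just saw. There are finitely many
pairs, so it suffices to connect any two of them, $(i,x)$ and $(j,x')$, by steps.

Choose distinct points $\xi_1,\dots,\xi_N\in P$ that occur in neither $x$ nor
$x'$. Starting from $(i,x)$, move every other agent $l$ that is at $\zeta$ to
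$\xi_l$. These agents are not adjacent to $i$, so this is allowed. Now follow a
walk in the blind graph that starts at $i$, visits all agents and ends at agent
$1$. To traverse an edge from $l$ to $l'$, move $l'$ to $\zeta$, replace $l$ by
$l'$, and move $l$ to $\xi_l$. These steps are allowed because $l$ and $l'$ are
not adjacent. They lead to the pair $(1,(\zeta,\xi_2,\dots,\xi_N))$. The same
pair is reached from $(j,x')$, which proves $\Delta\le cE$.

Let $T$ be the supremum of the times up to which all solutions from $\Omega$
exist and $\Delta=0$. Note that $\Delta(0)=0$, and suppose that $T<\infty$.
Before $T$, every position is a function $\varphi_t(x_i)$ of the agent's own
starting point. Any two points of $P$ occur together in a configuration of
$\Omega\cap X$, whose solution stays in $X$ forever. So $\varphi_t$ extends to
time $T$ as an injective map on $P$ with nonzero values. All solutions from
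$\Omega$ therefore continue beyond $T$.

If $x$ and $x'$ agree on $\{i\}\cup\Nb_i$, the two histories of agent $i$
coincide on $[0,T]$. For small $\tau$ they are therefore both close, on
$[0,T+\tau]$, to this common history extended by a constant. Applying
(\ref{eq:lip}) to the finitely many such cases gives, with $L$ independent of
$\tau$,
\[
 \max_{[0,T+\tau]}E\le L\tau\max_{[0,T+\tau]}\Delta
 \le cL\tau\max_{[0,T+\tau]}E.
\]
For $cL\tau<1$ we get $E=\Delta=0$ on $[0,T+\tau]$, a contradiction. Hence
$\Delta=0$ for all time.

Now let $x$ and $x'$ each have their points on different rays, with $x_i=x'_j$.
Compare both with a third configuration that contains this common point and has
its other points on new rays. Since $P$ was arbitrary, we obtain
$z_i(t;x)=z_j(t;x')$, which is (\ref{eq:blind}).

Finally, $\varphi_t$ commutes with rotations because the law does. Convergence
requires $\varphi_t(x_1)/\varphi_t(x_2)\to z_1^*/z_2^*$. For fixed $|x_1|$ and
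$x_2,\dots,x_N$, this holds for at most one angle of $x_1$. Fubini's theorem
completes the proof.
\end{proof}

If the blind graph is disconnected, a member of its smallest component is
adjacent to at least $N/2$ agents. So Theorem~\ref{th:memory} applies whenever
each agent is adjacent to fewer than $N/2$ others. This includes all directed and
undirected rings with $N\ge5$.

\section{Examples}\label{se:examples}

\emph{The controller of \cite{Source}.} Let $N=7$, and let agent $i$ sense agent
$i+1$ modulo $7$, with unit weights. Take $R_i=1$ and desired angular distances
$d=2\pi/7$. Under the continuous-time controller of \cite{Source}, with gains
$\lambda>0$ and $\mu\ne0$, agents that start on the unit circle stay on it. The
counterclockwise angle $\hat\alpha_i$ from agent $i$ to agent $i+1$ starts in
$[0,2\pi)$, is continued continuously, and obeys
\[
 \dot{\hat\alpha}_i=\lambda\mu^2(\tau_{i+1}-\tau_i),\qquad
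 \tau_i=\tanh(\hat\alpha_i-d).
\]
The sum of these angles is constant. The proper function
$\sum_i\ln\cosh(\hat\alpha_i-d)$ has the derivative
$-\frac12\lambda\mu^2\sum_i(\tau_{i+1}-\tau_i)^2$. By LaSalle's principle, all
the angles tend to their mean.

Start the agents at the vertices of a regular heptagon on the unit circle, in the
counterclockwise order $1,3,2,4,5,6,7$. Then
$\hat\alpha(0)=(2,6,2,1,1,1,1)d$, so every $\hat\alpha_i$ tends to $2d$. The
cyclic order of the first three agents changes from $1,3,2$ to $1,2,3$ while they
remain on the circle. Hence two of them collide, although they started well
apart. The limit is also not the desired formation. Thus, on a ring, Theorem~1 of
\cite{Source} needs a condition on the initial angles.

\emph{Rings.} By Theorem~\ref{th:main}, a memoryless law solves the problem on
the directed ring exactly when $N\le3$, and on the undirected ring exactly when
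$N\le4$. For $N\le3$ all groups are singletons, and the undirected ring of four
has the groups $\{1,3\}$ and $\{2,4\}$. In these cases the core is the whole
graph. In the remaining cases all agents merge into one group.

\emph{A dense graph.} Delete from the complete directed graph the two edges
between agents $1$ and $2$, and for each $k\ge3$ one of the edges $(k,1)$ and
$(k,2)$. Agents $1$ and $2$ then lie in a group $C$ with $W(C)=\emptyset$. So no
memoryless law solves the problem on this graph with $N(N-2)$ edges, while the
star of Corollary~\ref{co:edges} succeeds with $2N-3$.

\section{Conclusions}\label{se:conclusions}

We have determined how far formation control with local measurements can be
combined with collision avoidance from all initial positions, for point agents
that do not communicate. For the memoryless laws of Definition~\ref{def:law}, a
spanning tree must be replaced by a unilateral core, and this condition is exact.
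When the blind graph is connected, the laws with memory or sampled data of
Definition~\ref{def:memory} do not help.

The law that attains the bound follows an infinite schedule, uses unbounded
repulsion, and comes with no convergence rate in time. We do not know whether a
time-invariant or periodic law exists on every unilateral core. The exact graph
conditions for laws with memory and for agents of positive size also remain open.

\begin{thebibliography}{99}

\bibitem{Oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent
formation control,'' \emph{Automatica}, vol.~53, 2015.

\bibitem{Source} C. Wang, S. Li, W. Xia, J. Sun, and G. Xie, ``Formation control
for multiple agents with local measurements: continuous-time and
sampled-data-based cases,'' arXiv:1909.04819, 2019.

\bibitem{DK} D. V. Dimarogonas and K. J. Kyriakopoulos, ``Decentralized
navigation functions for multiple robotic agents with limited sensing
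capabilities,'' \emph{J. Intell. Robot. Syst.}, vol.~48, 2007.

\bibitem{WAE} L. Wang, A. D. Ames, and M. Egerstedt, ``Safety barrier
certificates for collisions-free multirobot systems,'' \emph{IEEE Trans.
Robot.}, vol.~33, 2017.

\bibitem{WX} C. Wang and G. Xie, ``Limit-cycle-based decoupled design of circle
formation control with collision avoidance for anonymous agents in a plane,''
\emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{FSO} A. Franchi, P. Stegagno, and G. Oriolo, ``Decentralized multi-robot
encirclement of a 3D target with guaranteed collision avoidance,''
arXiv:1307.7170.

\bibitem{ZZ} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global
bearing-only formation stabilization,'' arXiv:1408.6552.

\bibitem{RHBG} N. Ryzhov Rando, J. Hinojosa Hidalgo, J. Bautista Villar, and
H. Garc\'ia de Marina, ``Path following for formations: guiding vector fields in
relative coordinates,'' arXiv:2612.40231.

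\bibitem{ZWG} J. Zhao, Y. Wu, and H. Garc\'ia de Marina, ``Almost-global planar
formation control on any connected graph without a common orientation,''
arXiv:2611.27595.

\bibitem{KR} D. E. Koditschek and E. Rimon, ``Robot navigation functions on
manifolds with boundary,'' \emph{Adv. Appl. Math.}, vol.~11, 1990.

\bibitem{Bel} M.-A. Belabbas, ``Decentralized formation control part II:
algebraic aspects of information flow and singularities,'' arXiv:1101.2421.

\bibitem{AC} A. A. Agrachev and M. Caponigro, ``Controllability on the group of
diffeomorphisms,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire},
vol.~26, 2009.

\bibitem{BB} A. Becker and T. Bretl, ``Approximate steering of a unicycle under
bounded model perturbation using ensemble control,'' \emph{IEEE Trans. Robot.},
vol.~28, 2012.

\bibitem{BC} M. Ben-Or and R. Cleve, ``Computing algebraic formulas using a
constant number of registers,'' \emph{SIAM J. Comput.}, vol.~21, 1992.

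\bibitem{MGE} S. Michalowsky, B. Gharesifard, and C. Ebenbauer, ``A Lie bracket
approximation approach to distributed optimization over directed graphs,''
\emph{Automatica}, vol.~112, 2020.

\end{thebibliography}

\end{document}
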